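# On the Orders between Three and Four of an Ostrowski-Type Method for Solving Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** An Ostrowski-type method has order at least four when its divided difference is the mean of the derivative. With the usual componentwise divided difference, the order can fall to three. We study the orders in between, for real analytic systems of $n$ equations at a simple solution. An explicit cubic map decides whether the R-order is three. If it is not, then it is at least the positive root of $t^n=2t^{n-1}+\dots+2t+4$, and this bound is attained for every $n\ge2$. For two equations, exactly fifteen orders occur strictly between three and four. As $n$ varies, every Perron number in $(3,4)$ occurs. Symmetry produces such orders. If two equations are interchanged by swapping the unknowns, then the order at a symmetric solution is at least $(3+\sqrt{13})/2$, generically with equality.

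**Keywords:** Ostrowski-type method; divided difference; R-order; symmetry; Perron number

## 1. Introduction

Our problem is to approximate a simple solution $x_*$ of
$$F(x)=0,\tag{1}$$
where $F:D\subset\mathbb R^n\to\mathbb R^n$ is real analytic. The Ostrowski-type method of Grau-Sánchez, Grau and Noguera [1] is
$$\begin{aligned}y^{(k)}&=x^{(k)}-F'(x^{(k)})^{-1}F(x^{(k)}),\\ x^{(k+1)}&=y^{(k)}-\big(2[y^{(k)},x^{(k)};F]^{-1}-F'(x^{(k)})^{-1}\big)F(y^{(k)}).\end{aligned}\tag{2}$$
Argyros, Argyros, Joshi, Regmi and George [2] studied it in Banach space, motivated by problems with symmetry. (Their display has $F(x_k)$ in the second substep. Their proofs use $F(y_k)$, as we do.)

The hypotheses of [2] do not fix the divided difference. The mean $\int_0^1F'(x+\theta(y-x))\,d\theta$ gives order at least four. In computations one usually takes the matrix with $j$-th column
$$\frac{F(y_1,\dots,y_j,x_{j+1},\dots,x_n)-F(y_1,\dots,y_{j-1},x_j,\dots,x_n)}{y_j-x_j},\tag{3}$$
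with a partial derivative if $y_j=x_j$. Near $x_*$, it satisfies the Lipschitz conditions that [2] imposes on divided differences.

The closest earlier work is by Grau-Sánchez, Noguera and Amat [3]. They showed that mixed second derivatives make (3) too inaccurate for a derivative-free fourth-order Ostrowski method. They observed order three on two examples, and restored order four by doubling the evaluations in the divided difference. This suggests that the order is either three or at least four. We ask whether that is true, and whether symmetry affects the answer.

For example, consider $x_1^2x_2=1$, $x_1x_2^2=1$ at $x_*=(1,1)$, and let $u^{(k)}$ be the mean of the two errors at step $k$. For close starting points in all but finitely many directions, we shall prove that
$$u^{(k+1)}\sim10\,(u^{(k)})^3\,u^{(k-1)}.$$
The method has no memory, yet its order is $(3+\sqrt{13})/2=3.3027\ldots$

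Several of our tools come from elsewhere. R-orders of coupled sequences were studied by Schmidt [4]. Favre and Jonsson [5] proved, using valuations, that the asymptotic attraction rate of a dominant superattracting germ of $\mathbb C^2$ is a quadratic integer. Their theorem does not say which numbers method (2) produces. We use monomial valuations, the potential function of Hubbard and Papadopol [6], and a lattice argument modeled on that of Lind [7]. Blanc and van Santen [8] realized Perron numbers as dynamical degrees of polynomial automorphisms. The difference between the order of a map and that of its orbits is also discussed in [9]. To our knowledge, the intermediate orders of (2) have not been considered before.

Section 2 contains two lemmas on error sequences. Section 3 treats $n$ equations, and Section 4 treats two equations and symmetry. Examples and conclusions are given in Sections 5 and 6.

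## 2. Majorizing Sequences

In this section $\Phi$ is a real analytic map near $0\in\mathbb R^n$ with $\Phi(0)=0$. Superscripts on maps denote iterates, and subscripts denote components. We write $O_d$ for a power series with no terms of degree below $d$. The letter $K$ denotes constants, and $\Delta_r$ is the closed complex polydisc of radius $r$ about $0$.

**Definition 1.** *Let $x^{(k)}=\Phi^k(x^{(0)})\to0$, and put $E_k=\|x^{(k)}\|$. The R-order of this orbit is $\liminf_k(\log(1/E_k))^{1/k}$. The* order *of $\Phi$ is the infimum $\rho$ of these numbers over all orbits converging to $0$. It is* typical *if, for almost every $x^{(0)}$ near $0$, the sequence $\rho^{-k}\log(1/E_k)$ lies between two positive constants.*

This order is the R-order of Ortega and Rheinboldt [10, Section 9.2].

Fix linear coordinates $u_1,\dots,u_n$ and weights $t_i>0$. The monomial $\prod u_i^{a_i}$ has weight $\sum a_it_i$. For a power series $f$, let $\operatorname{wt}f$ be the least weight of its monomials.

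**Lemma 1.** *Suppose that $\rho>1$ and $\operatorname{wt}\Phi_i\ge\rho t_i$ for all $i$. Then the order of $\Phi$ is at least $\rho$. It equals $\rho$, and is typical, under either of the following conditions.*

*(a) For each small $r$ there is $\theta>0$ with $\sup_{\Delta_r}\|\Phi^k\|\ge\theta^{\rho^k}$ for all $k$.*

*(b) There is a nonempty index set $I$ such that, for each $i\in I$, the series $\Phi_i$ has exactly one term of weight $\rho t_i$, and this term involves only variables indexed by $I$.*

**Proof.** Put $|u|=\max|u_i|^{1/t_i}$. For a suitable $K$, we have $K|\Phi(u)|\le(K|u|)^\rho$ on a complex polydisc $U=\{|u|<r_0\}$ with $Kr_0<1$. Hence $U$ is invariant, and the functions
$$h_k=\rho^{-k}\log\big(K|\Phi^k|\big)$$
are negative and decrease with $k$. Since $\log|u|$ and $\log\|u\|$ are comparable near $0$, the order is at least $\rho$.

The limit $h=\lim h_k$ is plurisubharmonic or identically $-\infty$. Condition (a) and Dini's theorem exclude the second case. Then $h$ is finite at almost every real point of $U$. For $n=1$ this holds because polar sets have zero length, and for general $n$ it follows by Fubini's theorem and induction. So the order is $\rho$ and is typical.

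Assume (b), and let $i\in I$. By induction, $\Phi^k_i$ has exactly one term of least weight $\rho^kt_i$. This term involves only variables indexed by $I$, and its degree is at most $K\rho^k$. On passing to $\Phi_i^k\circ\Phi$, its coefficient is multiplied by at most $K\rho^k$ factors from a fixed finite set of nonzero numbers. So the coefficient has modulus at least $\theta_1^{\rho^k}$ for some $\theta_1>0$. Cauchy's inequality now gives (a). □

For $m\ge1$, let $\rho_m$ be the positive root of
$$t^m=2t^{m-1}+\dots+2t+4.\tag{4}$$
Equivalently, $(t-3)(1+t+\dots+t^{m-1})=1$. Thus $\rho_1=4$, $\rho_2=1+\sqrt5$, $\rho_3\approx3.074$, and $\rho_m$ decreases to $3$.

**Lemma 2.** *Suppose that $\Phi=T+O_4$, where $T$ is a homogeneous cubic map.*

*(a) If $T^m\equiv0$, then the order of $\Phi$ is at least $\rho_m$.*

*(b) If $T^n\not\equiv0$, then the order of $\Phi$ is three and is typical.*

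**Proof.** (a) Put $\Gamma_j=T^j(\mathbb R^n)$ and $\delta_j(x)=\operatorname{dist}(x,\Gamma_j)$. Then $\delta_0=0$ and $\delta_m(x)=\|x\|$. Since $0\in\Gamma_j$, only points $z\in\Gamma_j$ with $\|z\|\le2\|x\|$ matter in computing $\delta_j(x)$. For these, $\|T(x)-T(z)\|\le K\|x\|^2\|x-z\|$. Hence
$$\delta_{j+1}(\Phi(x))\le K\|x\|^2\big(\delta_j(x)+\|x\|^2\big).\tag{5}$$

Take an orbit converging to $0$, and let $k$ be so large that $E_{i+1}\le E_i^2$ for $i\ge k$. Put $P_j=E_k^4E_{k+1}^2\cdots E_{k+j-1}^2$ for $j\ge1$. Induction on $j$ gives $E_{k+j}^2\le P_j$, and then (5) gives $\delta_j(x^{(k+j)})\le K_jP_j$. For $j=m$ we obtain
$$E_{k+m}\le K\,E_{k+m-1}^2\cdots E_{k+1}^2E_k^4.$$
Rescale the $E_k$ to remove $K$, and take logarithms. By (4), $\log(1/E_k)\ge c\rho_m^k$ for large $k$, with $c>0$.

(b) Let $V_j$ be the Zariski closure of $T^j(\mathbb C^n)$. These varieties are irreducible and nested, and $V_{j+1}$ is the closure of $T(V_j)$. Their dimensions therefore drop strictly until the sequence becomes constant. So $V_{n+1}=V_n\ne\{0\}$, and no iterate of $T$ vanishes identically.

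By Chevalley's theorem, $T^{n+1}(\mathbb C^n)$ contains a nonempty Zariski open subset of $V_n$. Its preimage under $T^n$ is a nonempty open set, covered by the closed sets $(T^n)^{-1}(T^{n+1}(\Delta_R))$, $R\in\mathbb N$. Baire's theorem gives a ball $\mathcal B$ and an $R$ with $T^n(\mathcal B)\subset T^{n+1}(\Delta_R)$. For $k\ge n$, Bernstein's growth inequality for polynomials of degree $3^k$ now yields
$$\sup_{\Delta_R}\|T^k\|\le K^{3^k}\sup_{\mathcal B}\|T^k\|\le K^{3^k}\sup_{\Delta_R}\|T^{k+1}\|.$$
Hence $\sup_{\Delta_R}\|T^k\|\ge\theta^{3^k}$ for some $\theta>0$. By homogeneity, a bound of this form holds on every $\Delta_r$.

Since $T^k$ is the lowest homogeneous part of $\Phi^k$, Cauchy's formula gives $\sup_{\Delta_r}\|\Phi^k\|\ge\sup_{\Delta_r}\|T^k\|$. Apply Lemma 1(a) with all $t_i=1$ and $\rho=3$. □

## 3. Local Convergence

The following conditions (C) are used from now on.

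(C1) $F$ is real analytic near $x_*\in\mathbb R^n$, where $n\ge2$.

(C2) $F(x_*)=0$, and $F'(x_*)$ is invertible.

(C3) The divided difference in (2) is given by (3).

The method is unaffected by translations and by multiplying $F$ by an invertible matrix. So we normalize
$$x_*=0,\qquad F(x)=x+q(x)+O_3,\qquad w_{ij}=\partial_i\partial_jq\in\mathbb R^n,$$
where $q$ is quadratic. Column (3) is the mean of $\partial_jF$ over a segment. Hence one step of (2) is an analytic map $\Phi$ near $0$. We denote its order by $\rho(F)$.

Let $y$ be the Newton iterate of $x$, and put
$$A=F'(x),\qquad B=[y,x;F],\qquad C=\int_0^1F'(\theta y)\,d\theta.$$

**Proposition 1.** *Under conditions (C),*
$$A\Phi=(2B-A-C)y+2(A-B)B^{-1}(B-C)y.\tag{6}$$
*Moreover, $\Phi=T+O_4$, where*
$$T(x)=\sum_{i<j}\big(x_jq_i(x)-x_iq_j(x)\big)\,w_{ij}.\tag{7}$$

**Proof.** Since $F(y)=Cy$, both sides of (6) equal $(A+C-2AB^{-1}C)y$. From $Ay=F'(x)x-F(x)$ we get $y=q(x)+O_3$. So the last term of (6) is $O_4$, and $C=I+O_2$.

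Up to $O_2$, the $j$-th columns of $A-I$ and $B-I$ are $\sum_iw_{ij}x_i$ and $\frac12w_{jj}x_j+\sum_{i>j}w_{ij}x_i$. Thus the $j$-th column of $2B-A-C$ is
$$\sum_{i>j}w_{ij}x_i-\sum_{i<j}w_{ij}x_i+O_2.\tag{8}$$
Multiplying by $q_j$ and summing gives (7). □

**Theorem 1.** *Suppose that conditions (C) hold.*

*(a) If $T^n\not\equiv0$, then $\rho(F)=3$, and this order is typical.*

*(b) If $T^n\equiv0$, then $\rho(F)\ge\rho_n$.*

*(c) For every $n\ge2$, the order at $0$ is exactly $\rho_n$, and is typical, for the system*
$$(x_1-x_2)(1+x_1)=0,\qquad x_j+x_1x_{j+1}=0\ \ (2\le j<n),\qquad x_n+x_1^3=0.$$

**Proof.** Parts (a) and (b) follow from Proposition 1 and Lemma 2.

For (c), use the coordinates $u_1=x_1-x_2$ and $u_j=x_j$ for $j\ge2$. Put $u_j=0$ for $j>n$. In these coordinates the normalized map is
$$F=u+x_1Mu+(0,\dots,0,x_1^3),\qquad Mu=(u_1,u_3,\dots,u_n,0).$$
The $x_1$-coordinate of $Mu$ is $\ell=u_1+u_3$. For $1<i<j$ we have $w_{ij}=0$, while $w_{1j}$ is the image under $M$ of the unit vector along the $x_j$-axis. So (7) becomes $T=x_1(\ell Mu-x_1M^2u)$, that is,
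$$T_1=x_1u_1(u_3-u_2),\qquad T_j=x_1(\ell u_{j+1}-x_1u_{j+2})\quad(j\ge2).$$

The last rows of $A-I$, $B-I$ and $C-I$ multiply the $x_1$-coordinate of a vector by $3x_1^2$, $x_1^2+x_1y_1+y_1^2$ and $y_1^2$, respectively. Here $y_1=x_1\ell+O_3$. Hence (6) gives $\Phi_n=-x_1^3\ell+O_5$.

Let $\rho=\rho_n$, $t_1=1$ and $t_{j+1}=\rho t_j-2$. Since $\rho>3$, these weights increase strictly, and (4) gives $\rho t_n=4$. For $j<n$, the only term of least weight in $\Phi_j$ is $\pm u_1^2u_{j+1}$, of weight $\rho t_j<4$. In $\Phi_n$ it is $-u_1^4$. Lemma 1(b) applies. □

A *Perron number* is a real algebraic integer greater than one that exceeds the moduli of all its other conjugates. These numbers are dense in $(1,\infty)$ [7].

**Lemma 3.** *Let $\rho\in(3,4)$ be a Perron number, and let $2<\lambda<2\rho/3$. There is a finite nonempty set $S\subset(0,\infty)$ such that every $t\in S$ can be written as*
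$$\rho t=pb+c,\qquad p\in\{2,3\},\quad b,c\in S,\tag{9}$$
*with*
$$\rho t-b\ge\lambda t,\qquad(\lambda-1)\min(b,c)>b.\tag{10}$$

**Proof.** Embed $\mathbb Z[\rho]$ as a full lattice by $t\mapsto(t,t^*)$, where $t^*$ lists the other real and complex embeddings and carries the maximum norm. Multiplication by $\rho$ extends to a linear map $\mathcal M$. It multiplies $t$ by $\rho$, and $\|t^*\|$ by at most a fixed $r<\rho$.

Let $Q=\{1\le t\le2,\ \|t^*\|\le t\}$. For $P\in Q$, take $p=2$ if $t\le3/2$, and $p=3$ otherwise. Since $3<\rho<4$, the points $\mathcal MP/(p+1)$ stay in a compact subset of the interior of $Q$.

For large $R$, let $S$ consist of the lattice points in $RQ$, identified with their first coordinates. Given $P\in S$, choose $p$ as for $P/R$. Let $b$ be a lattice point nearest to $\mathcal MP/(p+1)$, and let $c=\mathcal MP-pb$. Both lie within a distance of $\mathcal MP/(p+1)$ that is bounded independently of $R$. So they belong to $S$, and (9) holds. As $R\to\infty$, we have $c/b\to1$ and $b/t-\rho/(p+1)\to0$ uniformly. This gives (10). □

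**Theorem 2.** *Every Perron number $\rho\in(3,4)$ equals $\rho(F)$ for some $n$ and some polynomial map $F$ of degree at most three satisfying (C). This order is typical.*

**Proof.** Take $\lambda$ and $S$ from Lemma 3, and fix a representation (9) for each $t\in S$. Introduce unknowns $z_t$ and $u_t$, both of weight $t$, with all the $z_t$ listed before all the $u_t$. Define
$$F_{z_t}=z_t+u_t^2,\qquad F_{u_t}=u_t+z_bm_t,\qquad m_t=u_b^{p-2}u_c.$$
Then $\operatorname{wt}m_t=\rho t-2b$.

Say that a vector $\xi$ of power series has *type* $(\alpha,\beta)$ if $\operatorname{wt}\xi_{z_t}\ge\alpha t$ and $\operatorname{wt}\xi_{u_t}\ge\beta t$ for all $t$. Call it *negligible* if both weights exceed $\rho t$ for all $t$.

Let $L$ be a matrix whose columns are averages of the corresponding columns of $F'-I$ at points of type $(1,1)$. Let $\xi$ have type $(\alpha,\beta)$ with $\beta\ge1$. Then $\operatorname{wt}(L\xi)_{z_t}\ge(1+\beta)t$. In $(L\xi)_{u_t}$, the $z_b$-column contributes weight at least $\rho t+(\alpha-2)b$. The $u$-columns contribute weight at least $\rho t-b+(\beta-1)\min(b,c)$. By (10) we obtain two facts.

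(i) $L$ maps type $(2,\lambda)$ into type $(3,\rho)$, and the $u$-columns contribute to $(L\xi)_{u_t}$ only terms of weight above $\rho t$.

(ii) $L$ maps type $(3,\rho)$ into negligible vectors. These again have type $(3,\rho)$.

The vector $Ay=F'(x)x-F(x)$ has components $u_t^2$ and $(p-1)z_bm_t$. By (10), it has type $(2,\lambda)$. Expand $A^{-1}$ in its Neumann series, and apply (i) and (ii) with $L=A-I$. We find that $y$ has type $(2,\lambda)$, and that $y_{z_t}$ equals $u_t^2$ plus terms of higher weight. Consequently, (i) and (ii) also apply to $B-I$ and $C-I$. So the last term of (6) is negligible.

Consider $(2B-A-C)y$. Its $z_t$-component is $y_{u_t}^2$, of weight at least $2\lambda t>\rho t$. In its $u_t$-component, only the $z_b$-column can contribute weight $\rho t$, by (i). The entry in that column is $m_t$ for $A$. It is also $m_t$ for $B$, because (3) changes $z_b$ before any $u$-variable. For $C$, the entry has higher weight. Hence this component is $m_tu_b^2$ plus terms of higher weight.

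By (ii), applying $A^{-1}$ adds only a negligible vector. Therefore
$$\operatorname{wt}\Phi_{z_t}>\rho t,\qquad\Phi_{u_t}=u_b^pu_c+\text{terms of weight above }\rho t.$$
Apply Lemma 1(b), with $I$ indexing the $u$-variables. □

## 4. Two Equations and Symmetry

For $n=2$, the orders below four can be listed completely.

**Theorem 3.** *Suppose that conditions (C) hold, $n=2$ and $\rho(F)<4$. Then the order is typical, and it is either $3$ or one of the fifteen numbers*
$$1+\sqrt5,\quad\tfrac{3+\sqrt{13}}2,\quad\tfrac{1+\sqrt{33}}2,\quad2+\sqrt2,\quad1+\sqrt6,\quad\sqrt{12},\quad\tfrac{1+\sqrt{37}}2,\quad\tfrac{3+\sqrt{17}}2,$$
$$\tfrac{5+\sqrt5}2,\quad1+\sqrt7,\quad\tfrac{1+\sqrt{41}}2,\quad2+\sqrt3,\quad\tfrac{3+\sqrt{21}}2,\quad1+\sqrt8,\quad\sqrt{15}.$$
*Each of the fifteen is attained by a polynomial system of degree at most six.*

**Proof.** Here $T=P(x)w$, where $w=w_{12}$ and $P=x_2q_1-x_1q_2$. If $T\equiv0$, the order is at least four. If $P(w)\ne0$, then $T^2\not\equiv0$, and Theorem 1(a) applies.

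In the remaining case, choose linear coordinates $(u,v)$ with $w$ on the $u$-axis. Then $P$ is divisible by exactly $v^\mu$, where $\mu\in\{1,2,3\}$. Also $\Phi_u=\kappa P+O_4$ with $\kappa\ne0$, and $\Phi_v=O_4$.

Give $(u,v)$ the weights $(1,\tau)$, and put
$$r(\tau)=3-\mu+\mu\tau,\qquad\bar\tau=1+1/\mu,$$
so that $r(\bar\tau)=4$. For $1<\tau<\bar\tau$, the only monomial of least weight in $\Phi_u$ is $u^{3-\mu}v^\mu$, of weight $r(\tau)$.

Let $u^iv^j$ occur in $\Phi_v$, so that $i+j\ge4$. The function $i+j\tau-\tau r(\tau)$ is strictly concave and is positive at $\tau=1$. It therefore has exactly one zero $\tau_{ij}>1$. We have $\tau_{ij}<\bar\tau$ precisely when
$$\mu i<(\mu+1)(4-j).\tag{11}$$
If no monomial of $\Phi_v$ satisfies (11), then Lemma 1 with $\tau=\bar\tau$ gives order at least four.

Otherwise, let $\tau$ be the least of the $\tau_{ij}$, and let $\rho=r(\tau)\in(3,4)$. Then $\operatorname{wt}\Phi_v=\rho\tau$, and
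$$(\rho-3+\mu)(\rho-j)=\mu i.\tag{12}$$
So $\rho$ is an algebraic integer that is not an integer. Hence $\tau$ is irrational, and distinct monomials have distinct weights. By Lemma 1(b), the order is $\rho$ and is typical.

The pairs with $i+j\ge4$ that satisfy (11), and the resulting roots of (12), are as follows. The distinct entries are the fifteen numbers in the statement.

| $(i,j)$ | $\mu=1$ | $\mu=2$ | $\mu=3$ |
|---|---|---|---|
| $(4,0)$ | $1+\sqrt5$ | $(1+\sqrt{33})/2$ | $\sqrt{12}$ |
| $(3,1)$ | $(3+\sqrt{13})/2$ | $1+\sqrt6$ | $(1+\sqrt{37})/2$ |
| $(2,2)$ | $2+\sqrt2$ | $(3+\sqrt{17})/2$ | $1+\sqrt7$ |
| $(1,3)$ | $(5+\sqrt5)/2$ | $2+\sqrt3$ | $(3+\sqrt{21})/2$ |
| $(5,0)$ | $1+\sqrt6$ | $(1+\sqrt{41})/2$ | $\sqrt{15}$ |
| $(4,1)$ | $(3+\sqrt{17})/2$ | $1+\sqrt8$ | – |
| $(3,2)$ | $2+\sqrt3$ | – | – |
| $(6,0)$ | $1+\sqrt7$ | – | – |
| $(5,1)$ | $(3+\sqrt{21})/2$ | – | – |
| $(7,0)$ | $1+\sqrt8$ | – | – |

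It remains to realize each entry. Put $x_1=u+v$ and $x_2=u-v$, so that
$$\partial_1\partial_2=\tfrac14(\partial_u^2-\partial_v^2),\qquad P=2(uq_v-vq_u).\tag{13}$$
In these coordinates take
$$F=(u,v)+q+(0,N_3+N_4+N_5+N_6),\qquad q=(u^2+\epsilon u^{3-\mu}v^{\mu-1},\,uv),$$
where $N_d$ is a form of degree $d$. For small $\epsilon\ne0$, the vector $w$ is nonzero and lies on the $u$-axis, and $P=-2\epsilon u^{3-\mu}v^\mu$.

Add a form $N$ of degree $d\ge3$ to $F_v$. This changes $y$ by $O_d$, $A$ and $B$ by $O_{d-1}$, and $C$ by $O_d$. By (6), the terms of $\Phi$ of degree at most $d$ are unchanged. In degree $d+1$, the change of $y$ acts only through the linear part of $2B-A-C$. By (8), that part has its range on the $u$-axis. So the part of $\Phi_v$ of degree $d+1$ changes by
$$\Lambda_\epsilon N=\big(2[0,x;N]-N'(x)\big)q(x).$$

For $\epsilon=0$ we have $q(x)=ux$. Since $[0,x;N]x=N$ and $N'(x)x=dN$, we get $\Lambda_0N=(2-d)uN$. Thus $\Lambda_0$, followed by deletion of the $v^{d+1}$ term, is an isomorphism onto the forms of degree $d+1$ that are divisible by $u$. The same is true of $\Lambda_\epsilon$ for small $\epsilon$ and $3\le d\le6$.

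Choosing $N_3,\dots,N_6$ in turn, we can therefore prescribe the coefficients of all $u^iv^j$ in $\Phi_v$ with $i\ge1$ and $4\le i+j\le7$. These include every pair in the table. Make the desired coefficient one and all the others zero. □

The systems just constructed are special. However, symmetry forces the same kind of degeneracy, although (3) does not treat the unknowns symmetrically.

Call $F$ *symmetric* if it commutes with all permutations of the coordinates. Write $\mathbf 1=(1,\dots,1)$. If $x_*\in\mathbb R\mathbf 1$, the normalized map is again symmetric. For $n=2$, in the coordinates of (13), it has the form
$$F_u=u+au^2+bv^2+O_3,\qquad F_v=v+cuv+\gamma u^2v+\delta v^3+O_4.$$
Put
$$\kappa_1=(a-b)(c-a),\qquad\kappa_2=\tfrac12\big[(a+c)(c^2+2ac-\gamma)+(c-a)\delta\big].$$

**Theorem 4.** *Suppose that conditions (C) hold, $F$ is symmetric and $x_*\in\mathbb R\mathbf 1$.*

*(a) If $\partial_i\partial_jF(x_*)\in\mathbb R\mathbf 1$ for all $i\ne j$, then $\rho(F)\ge(3+\sqrt{13})/2$. This hypothesis always holds for $n=2$.*

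*(b) If $n=2$ and $\kappa_1\kappa_2\ne0$, then $\rho(F)=(3+\sqrt{13})/2$, and this order is typical. Moreover, for all but finitely many directions $\xi$ and all sufficiently small $r>0$, the iterates starting at $x_*+r\xi$ satisfy*
$$u^{(k+1)}\sim\kappa_2\,(u^{(k)})^3\,u^{(k-1)},\qquad v^{(k)}=o(u^{(k)}).$$

**Proof.** (a) For $n=2$, the vector $\partial_1\partial_2F(x_*)$ is fixed by the swap, which proves the last sentence.

Let $x\ne0$ be a small point of the diagonal $\mathbb R\mathbf 1$. By symmetry, $F$ and $A$ preserve the diagonal. So $y$ lies on it, and $y\ne x$. Since $B(y-x)=F(y)-F(x)$, the matrix $B$ also preserves the diagonal. Hence so does $\Phi$.

By (7), $T$ takes its values on the diagonal. It also vanishes there, because $q(x)$ is then parallel to $x$.

Let $\rho=(3+\sqrt{13})/2$. Take a coordinate $u$ of weight $1$ along the diagonal, and coordinates $v$ of weight $\tau=\rho-2\in(1,2)$ that vanish on it. Then $\operatorname{wt}\Phi_u\ge2+\tau=\rho$ and $\operatorname{wt}\Phi_v\ge3+\tau=\rho\tau$. Apply Lemma 1.

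(b) By (7) and (13),
$$P=2v\big((c-a)u^2-bv^2\big),\qquad T_u=\tfrac12(a-b)P.$$
So $u^2v$ has coefficient $\kappa_1$ in $\Phi_u$. We next compute the coefficient of $u^3v$ in $\Phi_v$.

Put $d=y-x$ and $\bar B=\int_0^1F'(x+\theta d)\,d\theta$. Let $\bar\Phi$ be the iteration map with $\bar B$ in place of $B$. Identity (6) holds for it as well, and gives
$$\bar\Phi=q(q(x))+2q\big(x,q(x,q(x))\big)-\tfrac13g'(x)q(x)+O_5.$$
Here $q(\cdot,\cdot)$ is the symmetric bilinear form of $q$, and $g$ is the cubic part of $F$. Modulo $v^2$, we have $q(x)=(au^2,cuv)$ and $q(x,q(x))=(a^2u^3,\frac c2(a+c)u^2v)$. So the coefficient of $u^3v$ in $\bar\Phi_v$ is
$$\tfrac12c(a+c)(2a+c)-\tfrac13\gamma(2a+c).\tag{14}$$

Subtracting columns shows that $(B-\bar B)z=(d_1z_2-d_2z_1)\,\omega$, where
$$\omega=\int_0^1\!\!\int_0^\theta\partial_1\partial_2F(x_1+\theta d_1,\,x_2+sd_2)\,ds\,d\theta.$$
Therefore
$$\Phi-\bar\Phi=2B^{-1}(B-\bar B)\bar B^{-1}F(y)=2\det\big(d,\bar B^{-1}F(y)\big)\,B^{-1}\omega,$$
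with the determinant taken in the $x$-coordinates. This determinant equals $P+O_4$ and vanishes on the diagonal.

For $x$ on the diagonal, the centroid of the triangle of integration has $v$-coordinate $-u/6+O(u^2)$. Also $\partial_1\partial_2F_v=\frac12(\gamma-3\delta)v+O_2$. Since $B$ preserves the diagonal, we get $(B^{-1}\omega)_v=-(\gamma-3\delta)u/24+O(u^2)$ there. Hence $\Phi-\bar\Phi$ contributes $-\frac16(c-a)(\gamma-3\delta)$ to the coefficient of $u^3v$. Adding (14) gives $\kappa_2$. Lemma 1(b), with the weights of part (a), proves the first assertion.

For the second, consider the region where $u\ne0$ is small and $|u|^{3/2}\le|v|\le|u|^{5/4}$. There
$$\Phi_u=\kappa_1u^2v\,(1+o(1)),\qquad\Phi_v=\kappa_2u^3v\,(1+o(1)).\tag{15}$$
So $s=\log|v|/\log|u|$ is replaced by $(3+s)/(2+s)+o(1)$. This lies in $[9/7,17/13]$ up to $o(1)$, so the region is invariant.

Exclude the finitely many directions on which $T_u$ or the quartic part of $\Phi_v$ vanishes. For any other $\xi$, the numbers $|u^{(1)}|$ and $|v^{(1)}|$ are comparable to $r^3$ and $r^4$. Thus the first iterate lies in the region. By (15), $v^{(k)}/u^{(k)}\sim(\kappa_2/\kappa_1)u^{(k-1)}$. Substituting this into the first formula of (15) completes the proof. □

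## 5. Examples

The orders below follow from the theorems; they are not numerical estimates.

**Example 1.** For $x_1^2x_2=1$, $x_1x_2^2=1$ at $(1,1)$, the normalized map is
$$F_u=u+u^2-\tfrac13v^2+\tfrac13(u^3-uv^2),\qquad F_v=v+2uv+u^2v-v^3.$$
So $\kappa_1=4/3$ and $\kappa_2=10$. Theorem 4(b) gives the error law stated in the Introduction.

**Example 2.** The system $x_1^2+x_2^2=9$, $x_1x_2=1$ is the first counterexample of [3]. Let $J$ be the Jacobian at any of its solutions. Then $Jw=(0,1)$, while the first component of $Jq(w)$ is $w_1^2+w_2^2>0$. So $q(w)$ is not parallel to $w$, and method (2) has order exactly three.

**Example 3.** Let $F_i(x)=f(x_i)+G(x)$ for $1\le i\le n$, where $f$ and $G$ are analytic and $G$ is a symmetric function. All mixed second derivatives of $F$ are multiples of $\mathbf 1$. By Theorem 4(a), the order at a simple solution on the diagonal is at least $(3+\sqrt{13})/2$, in every dimension.

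**Example 4.** Symmetry alone is not enough for $n=3$. Let $F_i=x_i+x_i\sigma+\sigma^2$, where $\sigma=x_1+x_2+x_3$. Then (7) gives
$$T(x)=-\sigma^2\big[(2x_1-x_2-x_3,\ x_1-x_3,\ x_1+x_2-2x_3)+4(x_1-x_3)\mathbf 1\big].$$
For $\xi=(6,5,5)$ we get $T(\xi)=-256\,\xi$. So no iterate of $T$ vanishes identically, and the order at $0$ is three.

## 6. Conclusions

For analytic systems at a simple solution, method (2) with the componentwise divided difference can have orders strictly between three and four. In dimension $n\ge2$, the least order above three is $\rho_n$. In the plane there are exactly fifteen intermediate orders, and $(3+\sqrt{13})/2$ is the generic one for symmetric systems at symmetric solutions. Over all dimensions, the intermediate orders include every Perron number in $(3,4)$, so they are dense in that interval. We have not determined whether other numbers in $(3,4)$ occur when $n\ge3$.
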